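# Stochastic Proximal AUC Maximization with the Penalty Chosen After the Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm SPAM of Natole, Ying and Lyu minimizes the square AUC loss plus one fixed strongly convex penalty, with squared error $O(\log T/T)$ after $T$ examples. We obtain error $O(1/T)$ from a single pass, uniformly over a whole family of penalties, without knowing the class prior or the class means. The penalty may therefore be tuned after the data have been discarded.

We also determine the memory this requires. In dimension $d$, it suffices to store $O(d\min\{d,T^{\gamma}\})$ numbers, where $\gamma=1/5$ for the elastic-net path and $\gamma=k/(2k+2)$ for Lipschitz families with $k$ parameters. Neither exponent can be lowered. Parameter grids and covariance sketches give only $\gamma=1/2$. The elastic-net result rests on a dimension-free bound of order $r^{-3/2}$ for the Kolmogorov $r$-width of its solution path.

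## 1. Introduction

A stochastic algorithm can drop each example as soon as it has used it, which suits large data streams. The area under the ROC curve (AUC), a standard criterion for imbalanced classification, is awkward in this setting because it is defined on pairs of examples.

For the square loss, Gao et al. (2013) avoided storing examples by keeping covariance matrices, using $O(d^2)$ space. Ying et al. (2016) reached $O(d)$ space with rate $O(1/\sqrt T)$. Natole et al. (2018) then introduced SPAM. Their main result, Theorem 3, gives $\mathbb E\|w_{T+1}-w^*\|^2=O(\log T/T)$ for a strongly convex, possibly non-smooth penalty, when the class prior and class means are known.

Liu et al. (2018) and Lei and Ying (2021) obtained $\widetilde O(1/T)$ rates with high probability and without this knowledge. Outside AUC maximization, there are fast rates for composite least squares (Flammarion & Bach, 2017), exact last-iterate bounds (Condat & Richtárik, 2026), and instance-optimal guarantees (Davis et al., 2024; Jiang & Pananjady, 2026).

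These guarantees fix the penalty before the first example arrives. In practice it is tuned: the experiments with SPAM cross-validate both elastic-net weights. A stream cannot be replayed for this purpose. To keep squared error $O(1/T)$ for all values of $k$ weights, one can run $T^{k/2}$ copies on a grid, store a $d\times d$ matrix, or store a covariance sketch with $\sqrt T$ rows, as in Shi and Phillips (2021).

In this paper we propose an anchored version of SPAM. For a family $\mathcal F$ of strongly convex penalties, one run satisfies

$$\mathbb E\sup_{\Omega\in\mathcal F}\|w_T(\Omega)-w^*_\Omega\|^2=O(1/T),\tag{1}$$

with a constant independent of $d$. Since the supremum is inside the expectation, (1) covers any data-dependent choice of penalty. The algorithm stores $O(\min\{d,r\})$ vectors, with $r$ as follows.

| Family $\mathcal F$ | Grid or sketch alone | This paper | Lower bound |
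|---|---|---|---|
| One penalty | $1$ | $1$ | |
| Ridge path | $T^{1/2}$ | $\log T$ | |
| Elastic-net path in the $\ell_1$ weight | $T^{1/2}$ | $T^{1/5}$ | $T^{1/5}$ |
| Lipschitz family, $k$ parameters | $T^{1/2}$ | $T^{k/(2k+2)}$ | $T^{k/(2k+2)}$ |
| Arbitrary, with bounded solutions | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |

The lower bounds count bits, so they match up to the word length. The first row sharpens the SPAM theorem at the same cost, but it follows from standard arguments, and the last row is essentially known from sketching. To our knowledge, the third and fourth rows and the general theorems behind them are new.

Section 2 describes the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

## 2. Formulation and Algorithm

Examples $z=(x,y)\in\mathbb R^d\times\{\pm1\}$ are i.i.d., and $p=\Pr(y=1)\in(0,1)$. Define

$$f(w)=p(1-p)\,\mathbb E\big[(1-w^\top(x-x'))^2\mid y=1,\ y'=-1\big],\qquad w^*_\Omega=\arg\min_w\{f(w)+\Omega(w)\}.$$

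We make the two assumptions of Natole et al. (2018), now for a family $\mathcal F$ known to the learner.

- **(A1)** Every $\Omega\in\mathcal F$ is proper, closed and $\beta$-strongly convex, with $\beta>0$.
- **(A2)** $\|x\|\le M$ almost surely.

Put $L=\max\{4M^2,\beta\}$ and $\kappa=L/\beta\ge1$. We suppose that the solution set $\mathcal W=\{w^*_\Omega:\Omega\in\mathcal F\}$ lies in a ball of radius $R$ about the origin. If every penalty is minimized at $0$, then $R=\beta^{-1/2}$ works, because $f\ge0$ and $f(0)\le1/4$.

We repeatedly use the following fact. If $\Phi$ is $\alpha$-strongly convex with minimizer $\hat w$, then

$$\|w-\hat w\|\le\|g\|/\alpha\qquad\text{for every }g\in\partial\Phi(w).\tag{2}$$

### 2.1. Equivalent Formulation

Pairing neighbouring examples, a familiar device in pairwise learning (see Yang et al., 2021), removes the need for class statistics.

**Proposition 1.** *For independent $z,z'$, let $\chi=\frac12(y-y')(x-x')$, $H=\mathbb E\chi\chi^\top$ and $b=\mathbb E\chi$. Then $\|\chi\|^2\le L$ and*

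$$f(w)=\tfrac12\mathbb E\big[(1-\chi^\top w)^2\,\mathbb I_{[y\ne y']}\big]=p(1-p)-b^\top w+\tfrac12w^\top Hw .$$

*Proof.* The labels differ with probability $2p(1-p)$, and then $\chi$ is the positive example minus the negative one. Otherwise $\chi=0$. Both identities follow. □

Let $\chi_t$ be formed from $z_{2t-1}$ and $z_{2t}$. These vectors are i.i.d. Write $\xi_t(w)=(\chi_t^\top w-1)\chi_t-\nabla f(w)$ for the gradient noise, which has mean zero.

### 2.2. Proposed Algorithm and Interpretation

Fix an integer $r\ge1$. For $n=1,2,4,\dots$, *epoch $n$* consists of $\chi_n,\dots,\chi_{2n-1}$. Let $\hat H$ and $\hat b$ be the averages of $\chi_t\chi_t^\top$ and $\chi_t$ over the epoch. We keep two partial descriptions of $\hat H$.

The first is exact on a small subspace. We fix $O(r)$ vectors $a_i$, called *anchors*, at the start of the epoch and accumulate each product $\hat Ha_i$. This determines $\hat Ha$ for every $a\in V=\operatorname{span}\{a_i\}$.

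The second is approximate in all directions. Frequent Directions (Liberty, 2013; Ghashami et al., 2016) is a deterministic streaming algorithm using $O(dr)$ space and $O(dr)$ amortized time per vector. It returns, in factored form, a matrix $\tilde H\succeq0$ with

$$0\preceq\hat H-\tilde H\preceq\frac{\operatorname{tr}\hat H}{r}I\preceq\frac Lr I .$$

For any penalty $\Omega$ and any $a\in V$, the stored data determine the proximal step

$$\mathcal P_\Omega(a)=\arg\min_w\Big\{\langle\hat Ha-\hat b,w\rangle+\tfrac12(w-a)^\top\big(\tilde H+\tfrac LrI\big)(w-a)+\Omega(w)\Big\}.\tag{3}$$

We use two rules for choosing anchors and answering queries.

**Rule I (prescribed penalties).** Fix $\Omega_1,\dots,\Omega_r\in\mathcal F$ and coefficients $c(\Omega)\in\mathbb R^r$ for each $\Omega\in\mathcal F$. From $w_1^i=0$, run

$$w^i_{t+1}=\operatorname{prox}_{\eta_t\Omega_i}\big(w^i_t-\eta_t(\chi_t^\top w^i_t-1)\chi_t\big),\qquad\eta_t=\frac1{\beta(t+\kappa-1)}.\tag{4}$$

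The anchors of epoch $n$ are $a_i=w_n^i$. The answer to $\Omega$ is $\mathcal P_\Omega\big(\sum_ic_i(\Omega)a_i\big)$.

**Rule II (adaptive anchors).** The answer to $\Omega$ is the fixed point of $w\mapsto\mathcal P_\Omega(\Pi_Vw)$, where $\Pi_V$ is the orthogonal projection onto $V$. Epoch 1 uses $V=\{0\}$.

To choose later anchors, let $\mathcal G_n\subseteq\mathcal F$ be a subfamily whose solutions form an $(R/\sqrt n)$-net of $\mathcal W$. One may take $\mathcal G_n=\mathcal F$, or a parameter grid if the family is Lipschitz. Consider the answers of epoch $n$ to the penalties in $\mathcal G_n$. The anchors of epoch $2n$ are $2r-1$ of these answers that span a parallelepiped of positive volume, such that exchanging one of them for another answer at most doubles the volume. If the answers span fewer than $2r-1$ dimensions, take a basis instead.

**Algorithm 1: Anchored SPAM**

```
Input: r, β, L, and Rule I or Rule II
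for n = 1, 2, 4, ... do
    Fix the anchors a_i according to the rule
    for t = n, ..., 2n−1 do
        Read two examples and form χ_t
        Accumulate χ_t and each χ_t (χ_tᵀ a_i)
        Pass χ_t to Frequent Directions
        Under Rule I, apply update (4)
    end for
    Replace the stored summary by that of this epoch
end for
Query Ω after T examples: return the answer w_T(Ω) of the stored summary
```

The space and the amortized time per example are $O(dr)$. In addition, Rule I makes $r$ proximal calls per pair, and Rule II makes $O(\log T)$ anchor selections in total. For finite $\mathcal G_n$, a selection can start from the greedy choice, whose volume is within a factor $(2r-1)!$ of the maximum (Çivril & Magdon-Ismail, 2009). It then needs $O(r\log r)$ exchanges. Recomputing answers on demand keeps the space at $O(dr)$.

The quadratic in (3) has condition number at most $r+1$, so proximal gradient descent solves (3) at a linear rate without using any data. We treat these data-free computations as exact.

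The next lemma explains why the two descriptions work well together. Put

$$\theta=\frac{\kappa}{\kappa+r},\qquad\hat\xi(w)=\hat Hw-\hat b-\nabla f(w).$$

**Lemma 1.** *The map $\mathcal P_\Omega$ is $\theta$-Lipschitz on $V$, and for every $a\in V$,*

$$\|\mathcal P_\Omega(a)-w^*_\Omega\|\le(1-\theta)\frac{\|\hat\xi(w^*_\Omega)\|}{\beta}+\theta\|a-w^*_\Omega\| .$$

*Proof.* Let $D=\tilde H+\frac LrI-\hat H$, so that $0\preceq D\preceq\frac LrI$. The objective in (3) is $(\beta+L/r)$-strongly convex, and its smooth part has gradient $\hat Hw-\hat b+D(w-a)$.

Since $-\nabla f(w^*_\Omega)\in\partial\Omega(w^*_\Omega)$, the objective has the subgradient $\hat\xi(w^*_\Omega)+D(w^*_\Omega-a)$ at $w^*_\Omega$. Now (2) gives the inequality. Replacing $a$ by $a'$ changes the gradient by $D(a-a')$, so (2) also gives the Lipschitz bound. □

In particular, the fixed point in Rule II exists and is unique. The lemma shows that the sketch error and the anchor error *multiply*. On a Lipschitz path each is of order $1/r$, so either device alone needs $r\approx T^{1/2}$, while together they need $r\approx T^{1/4}$.

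**More related work:** Combining an exact gradient with a sketched Hessian is the idea of the iterative Hessian sketch (Pilanci & Wainwright, 2016). Dickens (2020) used it with Frequent Directions for ridge regression. Those methods revisit the data to solve one problem.

Batch path-following methods reach objective error $\epsilon$ with $O(\epsilon^{-1/2})$ pieces (Giesen et al., 2012; Mairal & Yu, 2012), which is $\sqrt T$ at our accuracy. Dong et al. (2025) learn solution paths by SGD in a prescribed basis. Approximating a solution set by the span of a few solutions, and comparing with Kolmogorov widths, comes from reduced basis methods (Binev et al., 2011). Selection by volume goes back to Goreinov and Tyrtyshnikov (2001).

## 3. Convergence Analysis

Below, $C$ denotes an absolute constant that may change between lines. Suprema and selections are assumed measurable. Define

$$\sigma^2=\sup_{w\in\mathcal W}\mathbb E\|\xi_1(w)\|^2,\qquad\bar\sigma=LR+\sqrt L,\qquad d_r(\mathcal W)=\min_{\dim U\le r}\ \sup_{w\in\mathcal W}\operatorname{dist}(w,U),$$

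where $U$ ranges over linear subspaces. Thus $d_r$ is the Kolmogorov width. The variance $\sigma^2\le\bar\sigma^2$ is the counterpart, for paired gradients, of $\sigma_*^2$ in Natole et al. (2018).

After $T\ge2$ examples, the last completed epoch has length $n>T/8$. Let $Z_n=\sup_{\|w\|\le R}\|\hat\xi(w)\|$ in epoch $n$. From $Z_n\le R\|\hat H-H\|_F+\|\hat b-b\|$ we get $\mathbb EZ_n^2\le\bar\sigma^2/n$. Changing one pair changes $Z_n$ by at most $2\bar\sigma/n$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$Z_n\le\frac{\bar\sigma}{\sqrt n}\Big(1+\sqrt{2\log(1/\delta)}\Big).\tag{5}$$

The next two lemmas control the anchors under the two rules.

**Lemma 2.** *For each $i$ and $n$, the error $e_n=w^i_n-w^*_{\Omega_i}$ in (4) satisfies*

$$\mathbb E\|e_n\|^2\le\frac{2\sigma^2}{\beta^2n}+\frac{\kappa^2R^2}{n^2}.$$

*Moreover, $\|e_n\|^2\le4\bar\sigma^2(5+\log(1/\delta))/(\beta^2n)$ with probability at least $1-\delta$.*

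*Proof.* Drop the index $i$ and write $\xi_t=\xi_t(w^*)$. As in Natole et al. (2018), we use that $w^*=\operatorname{prox}_{\eta_t\Omega}(w^*-\eta_t\nabla f(w^*))$ and that this proximal map is $(1+\eta_t\beta)^{-1}$-Lipschitz. Hence

$$\begin{aligned}(1+\eta_t\beta)^2\|e_{t+1}\|^2&\le\|e_t-\eta_t\chi_t\chi_t^\top e_t-\eta_t\xi_t\|^2\\&\le\|e_t\|^2-2\eta_t(1-\eta_tL)(\chi_t^\top e_t)^2-2\eta_t\langle\xi_t,e_t\rangle+2\eta_t^2\|\xi_t\|^2 .\end{aligned}$$

Let $s_t=t+\kappa-1$ and $Y_t=s_t^2\|e_t\|^2$. Since $\eta_tL\le1$, multiplying by $s_t^2$ gives

$$Y_{t+1}\le Y_t-\frac2\beta\langle\xi_t,s_te_t\rangle+\frac2{\beta^2}\|\xi_t\|^2 .$$

Taking expectations and summing proves the first claim, as $Y_1\le\kappa^2R^2$ and $s_n\ge n$.

For the second claim, put $v=\bar\sigma^2/\beta^2\ge Y_1$. The vector $\xi_t$ is obtained by centring a vector of norm at most $\bar\sigma$. For $\lambda>0$, Hoeffding's lemma therefore gives

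$$\mathbb E\big[e^{\lambda Y_{t+1}}\mid\chi_1,\dots,\chi_{t-1}\big]\le\exp\big((\lambda+2v\lambda^2)Y_t+8v\lambda\big).$$

The numbers $\lambda_t=1/(2v(t+n))$ satisfy $\lambda_{t+1}+2v\lambda_{t+1}^2\le\lambda_t$ and $\sum_{t=2}^n8v\lambda_t\le4$. Iterating yields $\mathbb E\exp(Y_n/(4vn))\le e^5$, and Markov's inequality finishes the proof. □

**Lemma 3.** *Suppose all vectors of a bounded set lie within $\epsilon$ of a subspace of dimension at most $r$. Then they all lie within $4\epsilon$ of the span $V$ of anchors selected from that set as in Rule II.*

*Proof.* The eigenvalue estimate below is of the kind used for volume sampling by Guruswami and Sinop (2012). Take a vector $w\notin V$ of the set. Together with the anchors it forms $2r$ independent vectors, with Gram matrix $\Gamma$.

By the Eckart–Young theorem, the $r$ smallest eigenvalues of $\Gamma$ sum to at most $2r\epsilon^2$. Thus $\operatorname{tr}\Gamma^{-1}\ge r/(2\epsilon^2)$, and $(\Gamma^{-1})_{jj}\ge1/(4\epsilon^2)$ for some $j$. This says that the $j$th vector is within $2\epsilon$ of the span of the others.

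Let $\mathrm{vol}$ be the volume of the anchors. The vectors other than the $j$th have volume at most $2\,\mathrm{vol}$. Computing the volume of all $2r$ vectors in two ways gives $\operatorname{dist}(w,V)\cdot\mathrm{vol}\le2\epsilon\cdot2\,\mathrm{vol}$. □

We can now state the two general guarantees.

**Theorem 1.** *Assume (A1) and (A2), and use Rule I. Suppose that $\|c(\Omega)\|_1\le\Lambda$ and $\|w^*_\Omega-\sum_ic_i(\Omega)w^*_{\Omega_i}\|\le\Delta$ for all $\Omega\in\mathcal F$. Let $T\ge2$.*

*(i) For every $\Omega\in\mathcal F$,*

$$\big(\mathbb E\|w_T(\Omega)-w^*_\Omega\|^2\big)^{1/2}\le(1-\theta+\theta\Lambda)\Big(\frac{4\sigma}{\beta\sqrt T}+\frac{8\kappa R}{T}\Big)+\theta\Delta .$$

*(ii) With probability at least $1-\delta$,*

$$\sup_{\Omega\in\mathcal F}\|w_T(\Omega)-w^*_\Omega\|\le\frac{C\bar\sigma}{\beta\sqrt T}\Big(\sqrt{\log(e/\delta)}+\theta\Lambda\sqrt{\log(er/\delta)}\Big)+\theta\Delta .$$

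*Proof.* By Lemma 1, the error is at most

$$(1-\theta)\frac{\|\hat\xi(w^*_\Omega)\|}\beta+\theta\sum_i|c_i(\Omega)|\,\|w_n^i-w^*_{\Omega_i}\|+\theta\Delta .$$

For (i), apply Minkowski's inequality with $\mathbb E\|\hat\xi(w^*_\Omega)\|^2\le\sigma^2/n$, Lemma 2 and $n>T/8$. For (ii), apply (5) at level $\delta/2$ and Lemma 2 at level $\delta/(2r)$ for each anchor. □

For a single penalty, take $r=\Lambda=1$ and $\Delta=0$. Part (i) becomes

$$\mathbb E\|w_T-w^*\|^2\le\frac{32\sigma^2}{\beta^2T}+\frac{128\kappa^2R^2}{T^2},$$

with $O(d)$ cost. This is the SPAM guarantee without the logarithm and without known class statistics.

Rule II needs no interpolation scheme. It competes with the best subspace for the unknown distribution.

**Theorem 2.** *Assume (A1) and (A2), and use Rule II with $r\ge10\kappa$. For every $T\ge2$, with probability at least $1-\delta$,*

$$\sup_{\Omega\in\mathcal F}\|w_T(\Omega)-w^*_\Omega\|\le\frac{C\bar\sigma}{\beta}\sqrt{\frac{\log(e/\delta)}T}+\frac{8\kappa}{r}\,d_r(\mathcal W).$$

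*Proof.* Let $E_n$ be the supremum of the errors of the answers of epoch $n$, and write $d_r=d_r(\mathcal W)$. If $w=\mathcal P_\Omega(\Pi_Vw)$, then $\|\Pi_Vw-w^*_\Omega\|\le\|w-w^*_\Omega\|+\operatorname{dist}(w^*_\Omega,V)$. Inserting this in Lemma 1 and rearranging gives

$$\|w-w^*_\Omega\|\le\frac{Z_n}\beta+\frac\kappa r\operatorname{dist}(w^*_\Omega,V).\tag{6}$$

In particular, $E_1\le Z_1/\beta+R$.

The answers of epoch $n$ lie within $d_r+E_n$ of a subspace of dimension at most $r$. By Lemma 3 and the net property of $\mathcal G_n$, the space $V$ of epoch $2n$ satisfies

$$\operatorname{dist}(w^*_\Omega,V)\le R/\sqrt n+E_n+4(d_r+E_n)\qquad\text{for all }\Omega\in\mathcal F.$$

Since $\kappa/r\le1/10$, inequality (6) gives

$$E_{2n}\le\frac{E_n}2+\frac{Z_{2n}}\beta+\frac R{\sqrt{2n}}+\frac{4\kappa d_r}r .$$

Unrolling the recursion,

$$E_n\le\sum_{j=0}^{\log_2n}2^{-j}\Big(\frac{Z_{n/2^j}}\beta+R\sqrt{2^j/n}\Big)+\frac{8\kappa d_r}r .$$

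Apply (5) to the $j$th term at level $\delta2^{-j-1}$. The claim follows because $R\le\bar\sigma/\beta$ and $\sum_j2^{-j/2}\sqrt{j+1}<\infty$. □

To apply Theorem 2 to the elastic net, we need the width of its path. Lipschitz continuity gives only $O(1/r)$, and $\ell_1$ paths can have exponentially many kinks (Mairal & Yu, 2012). We first study the effect of thresholding on a curve that bends little. Write $\operatorname{TV}$ for total variation and $\ell_+$ for the coordinatewise positive part.

**Lemma 4.** *Let $\ell$ be a continuous piecewise affine curve in a Euclidean space, defined on an interval of length at most one. Suppose $\sup\|\ell'\|\le K$ and $\operatorname{TV}(\ell')\le K$. For every integer $N\ge1$, the curve $\ell_+$ lies within $4KN^{-3/2}$ of a subspace of dimension at most $3N$.*

*Proof.* Choose at most $2(N-1)$ interior knots so that each open subinterval has length at most $1/N$ and carries at most $K/N$ of the variation of $\ell'$. The interpolant $\bar\ell$ at these knots and the endpoints is within $K/N^2$ of $\ell$. Its slopes are averages of $\ell'$ over consecutive intervals, so $\sup\|\bar\ell'\|\le K$ and $\operatorname{TV}(\bar\ell')\le K$.

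Consider the points inside subintervals where the coordinate $\bar\ell_i$ changes sign, and let $c_{i1},c_{i2},\dots$ be its slopes there. Between the $j$th such zero and the next, the slope must take the sign opposite to $c_{ij}$. It therefore varies by at least $|c_{ij}|$ between them. With $\tau_0$ the left endpoint, this gives

$$\sum_j|c_{ij}|\le\operatorname{TV}(\bar\ell_i')+\sup|\bar\ell_i'|\le2\operatorname{TV}(\bar\ell_i')+|\bar\ell_i'(\tau_0)| .$$

By Minkowski's inequality, $\sum_{i,j}c_{ij}^2\le9K^2$.

Place mass $c_{ij}^2$ at the corresponding zero. Add at most $N-1$ knots so that each open subinterval has mass at most $9K^2/N$. On such a subinterval, a coordinate of $\bar\ell_+$ is affine unless it has one of these zeros there. In that case it is within $|c_{ij}|/N$ of its chord.

Hence $\bar\ell_+$ is within $3KN^{-3/2}$ of its own interpolant. That interpolant lies in the span of its values at the knots and endpoints, of which there are at most $3N$. Finally, $\|\ell_+-\bar\ell_+\|\le K/N^2$. □

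**Theorem 3.** *Assume (A2). Let $\nu_0>0$ and $\mathcal F=\{\frac\beta2\|w\|^2+\nu\|w\|_1:\nu\in[\nu_0,2\nu_0]\}$. In every dimension and for every $r\ge1$,*

$$d_r(\mathcal W)\le e^{C\kappa^2}\beta^{-1/2}\,r^{-3/2}.$$

*Proof.* We split the parameter values into boundedly many classes, on each of which the path is a thresholded curve as in Lemma 4. Grouping by subgradients in Step 2 adapts an idea from the implicit function theorem for delta-convex maps of Veselý and Zajíček (1989).

Replacing $(\chi,w,\nu)$ by $(\chi/\sqrt\beta,\sqrt\beta\,w,\nu/\sqrt\beta)$, we may assume $\beta=1$ and $\operatorname{tr}H\le\kappa$. Let $h_i$ be the columns of $H^{1/2}$, so that $\sum_i\|h_i\|^2\le\kappa$. For $\tau\in[1,2]$, let $w(\tau)$ be the solution at $\nu=\nu_0\tau$, and put $q(\tau)=H^{1/2}w(\tau)$.

*Step 1: elementary bounds.* Define the jointly convex functions

$$P_i^\pm(q,\tau)=\big(\pm(b_i-\langle h_i,q\rangle)-\nu_0\tau\big)_+ .$$

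The optimality condition says that $w_i(\tau)=(P_i^+-P_i^-)(q(\tau),\tau)$.

Comparison with $w=0$ gives $f(w(\tau))\le1/4$ and $\|w(\tau)\|\le1$. By Proposition 1 and Cauchy–Schwarz,

$$|b_i-\langle h_i,q(\tau)\rangle|=|\partial_if(w(\tau))|\le\sqrt{2f(w(\tau))H_{ii}}\le\|h_i\| .$$

So only coordinates in $I=\{i:\|h_i\|\ge\nu_0\}$ can be nonzero, and $\nu_0^2|I|\le\kappa$.

Write $-\nabla f(w)=w+\nu s$ with $s\in\partial\|w\|_1$. Then $|\nu s_i|\le|\partial_if(w)|$, so $\|\nu_0s\|\le\sqrt\kappa$. The objective with weight $\nu'$ has the subgradient $(\nu'-\nu)s$ at $w$. By (2), $w(\tau)$ is $\sqrt\kappa$-Lipschitz, and hence $q(\tau)$ is $\kappa$-Lipschitz.

*Step 2: a three-point inequality.* Put

$$G(q,\tau)=q-\sum_ih_i(P_i^+-P_i^-)(q,\tau),\qquad g(q,\tau)=\sum_i\|h_i\|(P_i^++P_i^-)(q,\tau).$$

The map $G(\cdot,\tau)$ is $1$-strongly monotone and vanishes at $q(\tau)$. Therefore $\|G(q,\tau)\|\ge\|q-q(\tau)\|$ for all $q$.

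The vector $\zeta(\tau)=-\sum_i\operatorname{sign}(w_i(\tau))\|h_i\|h_i$ is a subgradient of $g(\cdot,\tau)$ at $q(\tau)$. It belongs to

$$\mathcal Z=\Big\{\sum_i\epsilon_i\|h_i\|h_i:|\epsilon_i|\le1\Big\},$$

whose radius and Gaussian width are both at most $\sum_i\|h_i\|^2\le\kappa$. Sudakov's inequality states that a set of Gaussian width $\omega$ is covered by $\exp(C\omega^2/\epsilon^2)$ balls of radius $\epsilon$ centred in the set (Vershynin, 2018, Section 7.4). Cover $\mathcal Z$ in this way by $J\le e^{C\kappa^2}$ balls of radius $1/2$. Assign each $\tau$ to a ball containing $\zeta(\tau)$; this defines the classes.

Fix a class, with centre $\zeta_0$, and let

$$\psi(\tau)=g(q(\tau),\tau)-\langle\zeta_0,q(\tau)\rangle=\sum_i\|h_i\|\,|w_i(\tau)|-\langle\zeta_0,q(\tau)\rangle .$$

By Step 1, $\psi$ is $2\kappa^2$-Lipschitz.

Take $\tau_1<\tau<\tau_2$ in the class, with $\tau=\lambda\tau_1+(1-\lambda)\tau_2$, and put $\bar q=\lambda q(\tau_1)+(1-\lambda)q(\tau_2)$. The map $G$ vanishes at $(q(\tau_1),\tau_1)$ and $(q(\tau_2),\tau_2)$. So $G(\bar q,\tau)$ is a sum of the vectors $\pm h_i$, weighted by the nonnegative Jensen gaps of the functions $P_i^\pm$. Consequently

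$$\|\bar q-q(\tau)\|\le\|G(\bar q,\tau)\|\le\lambda g(q(\tau_1),\tau_1)+(1-\lambda)g(q(\tau_2),\tau_2)-g(\bar q,\tau).$$

The subgradient inequality and $\|\zeta(\tau)-\zeta_0\|\le1/2$ give

$$g(\bar q,\tau)\ge g(q(\tau),\tau)+\langle\zeta_0,\bar q-q(\tau)\rangle-\tfrac12\|\bar q-q(\tau)\| .$$

Combining the last two displays,

$$\|\bar q-q(\tau)\|\le2\big[\lambda\psi(\tau_1)+(1-\lambda)\psi(\tau_2)-\psi(\tau)\big].\tag{7}$$

*Step 3: approximation within a class.* Restrict $\tau$ to a finite grid of mesh $N^{-2}$, which costs at most $\sqrt\kappa N^{-2}$ in distance. Let $\tilde q$ and $\tilde\psi$ interpolate $q$ and $\psi$ linearly between the grid points of one class. A class with at most one grid point is trivial.

Apply (7) to three consecutive points and divide by $(\tau-\tau_1)(\tau_2-\tau)/(\tau_2-\tau_1)$. This shows that each jump of $\tilde q'$ has norm at most twice the jump of $\tilde\psi'$ at the same point. The latter jumps telescope, so $\operatorname{TV}(\tilde q')\le8\kappa^2$.

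It follows that the curve

$$\ell(\tau)=\big(\pm(b_i-\langle h_i,\tilde q(\tau)\rangle)-\nu_0\tau\big)_{i\in I,\ \pm}$$

satisfies Lemma 4 with $K=12\kappa^{5/2}$. Here we used $\|H^{1/2}\|\le\sqrt\kappa$ and $\nu_0^2|I|\le\kappa$. At the grid points of the class, $w(\tau)$ is the image of $\ell_+(\tau)$ under a fixed linear map of norm at most $\sqrt2$.

Summing the subspaces of all classes gives $d_{3NJ}(\mathcal W)\le C\kappa^{5/2}N^{-3/2}$. For $r\ge3J$, take $N=\lfloor r/(3J)\rfloor$. For $r<3J$, use $d_r(\mathcal W)\le1$. □

The upper bounds in the table now follow.

**Corollary 1.** *Under (A1) and (A2), the uniform rate (1) is attained with $O(d\min\{d,r\})$ stored numbers in each case below. The constant in (1) depends only on $\beta,M,R$ and, in (d), on $k$ and the Lipschitz constant.*

- *(a) A single penalty: $r=1$.*
- *(b) Ridge penalties $\frac\lambda2\|w\|^2$ with $\lambda\in[\beta,2\beta]$: $r=\lceil\log_2T\rceil$.*
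- *(c) The elastic-net family of Theorem 3: $r=\lceil\max\{10\kappa,T^{1/5}\}\rceil$.*
- *(d) A family indexed by $\lambda\in[0,1]^k$ whose solutions are Lipschitz in $\lambda$: $r=\lceil T^{1/(2k+2)}\rceil^k$.*
- *(e) An arbitrary family: $r=\lceil\sqrt T\rceil$.*

*Proof.* If $r\ge d$, store $\hat H$ and $\hat b$ and minimize the empirical objective. By (2), the error is at most $Z_n/\beta$. Otherwise we integrate the tail bounds of Theorems 1 and 2.

Case (a) was treated above. Case (c) follows from Theorems 2 and 3, since $r^{-5/2}\le T^{-1/2}$.

For (d), use Rule I with the nearest point of a regular grid. Then $\Lambda=1$ and $\theta\Delta=O(r^{-1-1/k})=O(T^{-1/2})$. For (e), take $c=0$, so that $\theta\Delta\le\kappa R/r$.

For (b), use Lagrange interpolation at the Chebyshev nodes $\lambda_1,\dots,\lambda_r$ of $[\beta,2\beta]$, for which $\Lambda\le1+\log r$. The solution is $(H+\lambda I)^{-1}b$. For an eigenvalue $h\ge0$ of $H$, the relative interpolation error of $1/(h+\lambda)$ is

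$$\prod_j\frac{|\lambda-\lambda_j|}{h+\lambda_j}\le2\cdot4^{-r}.$$

Hence $\Delta\le2\cdot4^{-r}R$.

In each use of Rule I, $\theta\Lambda\sqrt{\log(er)}$ is bounded by a function of $\kappa$. □

By (2), case (d) includes $\Omega_0+\sum_j\lambda_j\Psi_j$ for any strongly convex $\Omega_0$ and any convex Lipschitz $\Psi_j$.

The restriction to $[\nu_0,2\nu_0]$ in (c) is mild. The solution is zero for $\nu\ge\sqrt L$. For $\nu\le\beta/\sqrt{dT}$, it is within $T^{-1/2}$ of the ridge solution. The weights in between fill $O(\log(dT))$ dyadic intervals, whose subspaces can be summed. So $r=O(T^{1/5}\log(dT))$ covers all $\nu\ge0$.

## 4. Lower Bounds

A *$B$-bit procedure* maps the sample to a string of $B$ bits and later answers queries $\Omega\in\mathcal F$ from that string. Both stages may use shared randomness and unlimited computation. Every streaming algorithm with $B$ bits of memory is such a procedure. We call the procedure *$\varepsilon$-accurate* if its mean squared error is at most $\varepsilon^2$ for each $\Omega\in\mathcal F$ and each distribution satisfying (A2). This is weaker than a uniform guarantee such as (1).

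**Theorem 4.** *Let $\beta=1$ and $M=\sqrt2$. There is $c>0$, depending only on $k$ in case (ii) and absolute otherwise, with the following property. For $d\ge1/c$ and $\varepsilon\le c$, every $\varepsilon$-accurate procedure needs*

$$B\ge c\,d\min\{d,\varepsilon^{-2\gamma}\}$$

*in each of these cases:*

- *(i) $\gamma=1/2$, for a suitable family with $R=O(1)$;*
- *(ii) $\gamma=k/(2k+2)$, for a suitable family $\Omega_0+\sum_{j\le k}\lambda_j\Psi_j$, $\lambda\in[0,1]^k$, with linear $1$-Lipschitz $\Psi_j$ and $R=O(\sqrt k)$;*
- *(iii) $\gamma=1/5$, for the elastic-net family of Theorem 3 with a suitable $\nu_0$.*

*The families depend only on $d$, $\varepsilon$ and $k$.*

*Proof.* We hide a random sign matrix in the distribution and recover it from the answers.

Choose an integer $r$ of order $c_1\min\{d,\varepsilon^{-2\gamma}\}$, where $c_1$ is a small constant. In case (ii), let $r$ be a $k$th power. By taking $c$ small, we may assume that $r$ exceeds any required constant. Let $m\in[d/4,d/3]$ be a multiple of $2r$. Feature coordinates not used below are zero.

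*The hidden matrix.* Let the top half of $A\in\mathbb R^{m\times r}$ have independent uniform entries $\pm m^{-1/2}$, and let the bottom half be its negative. The columns $A_i$ are unit vectors orthogonal to the all-ones vector $\mathbf 1$. Since $r\le m/2$, we have $\|A\|\le C$ with probability at least $0.9$ (Vershynin, 2018, Theorem 4.4.5).

In each case we will compute, from the answers alone, a matrix $\hat A$ such that

$$\mathbb E\big[\|\hat A_i-A_i\|^2\mid A\big]\le1/16\quad\text{for all }i,\text{ whenever }\|A\|\le C.\tag{8}$$

To see that this suffices, note that Markov's inequality then gives $\|\hat A-A\|_F^2\le r/4$ with probability at least $1/2$. Guess each of the $rm/2$ independent signs from the difference between the two halves of $\hat A$. A wrong guess contributes at least $2/m$ to the squared error, so on this event at most a quarter of the guesses are wrong.

For a fixed $\hat A$, that has probability at most $e^{-rm/16}$ by Hoeffding's inequality. Given the shared randomness, $\hat A$ takes at most $2^B$ values. Hence $2^Be^{-rm/16}\ge1/2$, so $B\ge rm/16-1$, as required.

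*The distribution.* Write $w=(u,v)\in\mathbb R^r\times\mathbb R^m$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^r$. Labels are uniform, and negative examples equal $0$. A positive example equals a fixed vector $\mu$ with probability $1/2$. Otherwise it equals $\pm(\mathbf e_i,A_i)$, with uniform sign and index. With $\alpha=1/(4r)$,

$$f(w)=\tfrac18+\tfrac18(1-\mu^\top w)^2+\tfrac\alpha2\|u+A^\top v\|^2 .$$

Put $Q=(I+\alpha A^\top A)^{-1}$. Then $0\preceq Q\preceq I$, and $\|I-Q\|\le C/r$ when $\|A\|\le C$. Direct minimization gives

$$\min_v\Big\{\tfrac\alpha2\|u+A^\top v\|^2+\tfrac12\|v\|^2\Big\}=\tfrac\alpha2u^\top Qu,\quad\text{attained at }v=-\alpha AQu.\tag{9}$$

*Case (i).* Take $\mu=0$. Let $\Omega_i$ equal $\frac12\|w\|^2$ on $\{u=\mathbf e_i\}$ and $+\infty$ elsewhere. By (9), the solution has $v=-\alpha AQ\mathbf e_i$. Let $\hat v_i$ be the $v$-part of the answer and set $\hat A_i=-\hat v_i/\alpha$. Its root mean squared error is at most $4r\varepsilon+C/r$, which gives (8).

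*Case (ii).* Again take $\mu=0$, and append to $w$ a block $t\in\mathbb R^k$ on which all features vanish. Let $h=r^{-1/k}/2$ and $\varrho=h/2$. Let $t_1,\dots,t_r$ enumerate the grid $\{h,2h,\dots,1/2\}^k$. Define

$$\Omega_\lambda(t,u,v)=\tfrac12\|w\|^2+\tfrac12\sum_j\pi_j\|t_j\|^2-\langle\lambda,t\rangle$$

when $\pi=u/\varrho$ is a probability vector and $t=\sum_j\pi_jt_j$. Let $\Omega_\lambda=+\infty$ otherwise.

Eliminate $v$ by (9), and view the objective as a convex function of $\pi$. For $\lambda=2t_i$, its derivative at $\mathbf e_i$ in the direction $\mathbf e_j-\mathbf e_i$, $j\ne i$, is

$$\tfrac12\|t_j-t_i\|^2-\varrho^2\big(1+\alpha(Q_{ii}-Q_{ij})\big)\ge\tfrac12h^2-\tfrac32\varrho^2>0 .$$

So the solution has $u=\varrho\,\mathbf e_i$ and $v=-\alpha\varrho AQ\mathbf e_i$. The estimate $\hat A_i=-\hat v_i/(\alpha\varrho)$ has root mean squared error at most $16r^{1+1/k}\varepsilon+C/r$, which gives (8).

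In cases (i) and (ii), the stated bound on $R$ holds for every distribution satisfying (A2). To see this, apply (2) at the minimizer of the penalty.

*Case (iii).* Embed the $u$-block isometrically in $\mathbb R^m$ by sending $\mathbf e_i$ to the normalized indicator of the $i$th of $r$ equal groups of coordinates. Averaging within groups preserves $f$ and does not increase the penalty. The solution is therefore constant on groups, and this block has $\ell_1$ norm $\sqrt{m/r}\,\|u\|_1$.

Write $v=v_0\mathbf 1/\sqrt m+v_\perp$ with $v_\perp\perp\mathbf 1$, and put $s=\nu\sqrt m$. Set

$$\omega_j=\frac34-\frac{j}{8(r+1)}\quad(0\le j\le r+1),\qquad\mu=\Big(\big(\omega_i/\sqrt r\big)_{i=1}^r,\ \mathbf 1/\sqrt m\Big).$$

Then $\|\mu\|\le\sqrt2$.

For the moment, replace $\|v\|_1$ by its lower bound $\mathbf 1^\top v=\sqrt m\,v_0$. By (9), $v_\perp=-\alpha AQu$, and $(u,v_0)$ minimizes

$$\tfrac18\Big(1-\sum_i\frac{\omega_iu_i}{\sqrt r}-v_0\Big)^2+\tfrac12u^\top(I+\alpha Q)u+\tfrac12v_0^2+s\Big(\frac{\|u\|_1}{\sqrt r}+v_0\Big).\tag{10}$$

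We first solve (10) with $I$ in place of $Q$. For $0\le j\le r+1$, define

$$\tau_j=\Big(5-\omega_j+\sum_{i=1}^r\frac{\omega_i(\omega_i-\omega_j)_+}{(1+\alpha)r}\Big)^{-1}\in\Big[\frac15,\frac14\Big],\qquad s_j=\tau_j\omega_j\in\Big[\frac18,\frac3{16}\Big].$$

These numbers do not depend on $A$. The weights $s_j/\sqrt m$ lie in $[\nu_0,2\nu_0]$ for $\nu_0=1/(8\sqrt m)$. At $s=s_j$, the solution is

$$u^{(j)}_i=\tau_j\varrho\,(j-i)_+,\qquad v_0^{(j)}=\tau_j(1-\omega_j)\ge\frac1{20},\qquad\text{where now }\varrho=\frac1{8(1+\alpha)(r+1)\sqrt r}.$$

Indeed, the first bracket in (10) equals $4\tau_j$ at this point. The optimality conditions then read $(1+\alpha)u_i=(\tau_j\omega_i-s_j)_+/\sqrt r$ and $v_0=\tau_j-s_j$, and both hold.

Restoring $Q$ changes the gradient at this point by $\alpha(Q-I)u^{(j)}$, whose norm is at most $C/r^2$. By (2), the minimizer of (10) is within $C/r^2$ of $(u^{(j)},v_0^{(j)})$. Moreover,

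$$\|v_\perp\|_\infty\le\alpha m^{-1/2}\|Qu\|_1\le C/\sqrt{rm}.$$

For large $r$, every coordinate of $v$ is therefore positive. Our lower bound on $\|v\|_1$ is then an equality, so we have found the true elastic-net solution. It satisfies

$$\|v_\perp+\alpha AQu^{(j)}\|\le C\alpha/r^2 .$$

For $1\le j\le r$, a second difference isolates one column:

$$\frac{u^{(j+1)}}{\tau_{j+1}}-\frac{2u^{(j)}}{\tau_j}+\frac{u^{(j-1)}}{\tau_{j-1}}=\varrho\,\mathbf e_j .$$

Apply the same combination to the $v_\perp$-parts of the three answers, and divide by $-\alpha\varrho$ to define $\hat A_j$. The absolute values of the three coefficients sum to at most $20$. Hence the root mean squared error of $\hat A_j$ is at most

$$\frac{20\varepsilon}{\alpha\varrho}+\frac{C}{r^2\varrho}+\frac Cr\le C\big(r^{5/2}\varepsilon+r^{-1/2}\big).$$

This gives (8) and completes the proof. □

With $\varepsilon^2$ of order $1/T$, Theorem 4 requires order $d\min\{d,T^\gamma\}$ bits. Corollary 1 stores that order of real numbers. By (2) and Lemma 1, the answers are stable under rounding of the final summary, with an orthonormal basis of $V$ stored under Rule II. Keeping $O(\log(dT))$ bits per number thus preserves (1), and the exponents in cases (c), (d) and (e) are optimal.

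## 5. Conclusion

We strengthened the SPAM guarantee from $O(\log T/T)$ for one penalty to $O(1/T)$ uniformly over a family of penalties, from one pass and without class statistics. The optimal memory exponent is $1/5$ for the elastic-net path and $k/(2k+2)$ for Lipschitz families with $k$ parameters.

These exponents are sharp for fixed $\kappa$, but we have not optimized the dependence on $\kappa$. In particular, Theorem 3 carries a factor $e^{C\kappa^2}$, whereas treating the same path as a Lipschitz family gives exponent $1/4$ with polynomial constants. It remains open whether exponent $1/5$ is possible with polynomial constants. The exact exponent when both elastic-net weights vary is also open.

## References

Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., and Wojtaszczyk, P. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.*, 2011.

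Çivril, A. and Magdon-Ismail, M. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science*, 2009.

Condat, L. and Richtárik, P. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

Davis, D., Drusvyatskiy, D., and Jiang, L. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Annals of Statistics*, 2024.

Dickens, C. Ridge regression with Frequent Directions: statistical and optimization perspectives. arXiv preprint, 2020.

Dong, Q., Grigas, P., and Gupta, V. Beyond discretization: learning the optimal solution path. In *AISTATS*, 2025.

Flammarion, N. and Bach, F. Stochastic composite least-squares regression with convergence rate O(1/n). In *COLT*, 2017.

Gao, W., Jin, R., Zhu, S., and Zhou, Z.-H. One-pass AUC optimization. In *ICML*, 2013.

Ghashami, M., Liberty, E., Phillips, J. M., and Woodruff, D. P. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.

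Giesen, J., Müller, J., Laue, S., and Swiercy, S. Approximating concavely parameterized optimization problems. In *NIPS*, 2012.

Goreinov, S. A. and Tyrtyshnikov, E. E. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

Guruswami, V. and Sinop, A. K. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

Jiang, L. and Pananjady, A. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

Lei, Y. and Ying, Y. Stochastic proximal AUC maximization. *JMLR*, 2021.

Liberty, E. Simple and deterministic matrix sketching. In *KDD*, 2013.

Liu, M., Zhang, X., Chen, Z., Wang, X., and Yang, T. Fast stochastic AUC maximization with O(1/n)-convergence rate. In *ICML*, 2018.

Mairal, J. and Yu, B. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

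Natole, M., Ying, Y., and Lyu, S. Stochastic proximal algorithms for AUC maximization. In *ICML*, 2018.

Pilanci, M. and Wainwright, M. J. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.

Shi, B. and Phillips, J. M. A deterministic streaming sketch for ridge regression. In *AISTATS*, 2021.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Veselý, L. and Zajíček, L. Delta-convex mappings between Banach spaces and applications. *Dissertationes Mathematicae*, 289, 1989.

Yang, Z., Lei, Y., Wang, P., Yang, T., and Ying, Y. Simple stochastic and online gradient descent algorithms for pairwise learning. In *NeurIPS*, 2021.

Ying, Y., Wen, L., and Lyu, S. Stochastic online AUC maximization. In *NIPS*, 2016.
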